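# Inertial Extragradient Method and Lower Complexity Bounds for Strongly Pseudomonotone Equilibrium Problems with an Ordinal Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly pseudomonotone Lipschitz-type equilibrium problems with condition number $\kappa$ in a real Hilbert space. The bifunction is assumed to be bounded above by the increments of an unknown potential times an unknown positive multiplier. The multiplier may vary by a factor $\Lambda$ with the first argument and by a further factor $\Gamma$ with both arguments. For a relative accuracy $\varepsilon\le1/\kappa$, we give an inertial extragradient method that needs
$$O\Big(\sqrt{\kappa\,\Gamma\,\ln(1/\varepsilon)\,\ln(\Lambda/\varepsilon)}\Big)$$
steps. It evaluates neither the potential nor the multiplier. A backtracking version that knows none of the constants loses a factor $O(\ln\kappa)$, with the usual dependence on the first trial stepsize. For $\kappa\ge36$ and in sufficiently high dimension, the displayed bound is optimal up to an absolute constant among all randomized methods, even for variational inequalities, provided that $\Gamma\ln(\Lambda/\varepsilon)\le\kappa\ln(1/\varepsilon)/\ln^4\kappa$. Beyond this range, the extragradient method without inertia is optimal up to a factor $O(\ln^2\kappa)$.

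**Keywords:** inertial extragradient method; strongly pseudomonotone equilibrium problem; ordinal potential; Lipschitz-type condition; oracle complexity; Hilbert spaces

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathbb E$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. We consider the equilibrium problem of Blum and Oettli [1]:
$$\text{find }u^*\in C\text{ with }f(u^*,v)\ge0\text{ for every }v\in C.\tag{1}$$

A standard tool for (1) is the extragradient method [2–4], analyzed under Mastroeni's Lipschitz-type condition [5]. For strongly pseudomonotone $f$, Hieu [6] used vanishing stepsizes to avoid any knowledge of the constants. Rehman, Kumam, Argyros, Deebani and Kumam [7] added an inertial term and proved strong convergence. They also observed a consistent gain in experiments, in particular on a Nash–Cournot model. Their theorem gives no rate, which leaves the question of when inertia provably helps for these problems, and by how much.

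Some structure is necessary. With a suitable constant stepsize, the extragradient method reduces the distance to the solution by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ steps. This order is already optimal for strongly monotone operators (see [8,9]). The order $\sqrt\kappa$ is attained for gradients of strongly convex functions [10]. Related gains are known for inexact proximal steps [11], and for operators supplied as a convex gradient plus a monotone remainder [12,13]. Momentum methods have also been analyzed for gradients of strongly quasiconvex [14], quasar-convex [15] and tilted-convex [16] functions.

Pseudomonotonicity, however, depends only on the sign of $f$. It survives multiplication by a positive function, whereas monotonicity and the property of being a gradient do not. The corresponding notion of potential is an ordinal one, in the spirit of [17]. We use the quantitative form
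$$f(u,v)\le\lambda(u)\,\vartheta(u,v)\,\big(h(v)-h(u)\big),\qquad1\le\lambda\le\Lambda,\quad1\le\vartheta\le\Gamma,\tag{2}$$
where $h$, $\lambda$ and $\vartheta$ are unknown and need not be continuous. For $\Gamma=1$, these are inequalities of Afriat's type [18]. The factor $\vartheta$ is the tilt used for gradients in [16]. Condition (2) covers the Nash–Cournot bifunction tested in [7], rescaled convex gradients and convex-over-concave fractional programs.

For $0<\varepsilon\le1/\kappa$, put
$$m=\Gamma\,\frac{\ln(\Lambda/\varepsilon)}{\ln(1/\varepsilon)}.\tag{3}$$
We prove that, under (2), the worst-case number $\mathcal N$ of oracle calls satisfies
$$c\,\sqrt{\kappa\,\min\Big\{m,\frac{\kappa}{\ln^4\kappa}\Big\}}\;\ln\frac1\varepsilon\ \le\ \mathcal N\ \le\ c'\sqrt{\kappa\,\min\{m,\kappa\}}\;\ln\frac1\varepsilon,\tag{4}$$
with absolute constants $c,c'>0$. The upper bound holds in every Hilbert space. The lower bound holds for randomized methods when $\kappa\ge36$ and the dimension is large.

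Two consequences concern the case $\Gamma=1$. First, Nesterov's order $\sqrt\kappa\ln(1/\varepsilon)$ survives any multiplier whose range is polynomial in $1/\varepsilon$, although the problem need not be monotone. Second, without a bound on that range, no method improves the exponent of $\kappa$ achieved by the plain extragradient method, even for positive multiples of convex gradients.

The closest upper bounds are those of [15,16], which accelerate by line searches when the operator is the gradient of the objective. Comparison-based methods [19] also use only ordinal information, but their bounds involve the dimension and the constants of the hidden function. In (4), $\kappa$ belongs to $f$ itself. A logarithmic dependence on the range of an objective occurs in ball-oracle acceleration [20] as well. To our knowledge, neither bound in (4) was previously known for the class (2).

Section 2 collects definitions and auxiliary lemmas. Section 3 presents the method and its analysis. Section 4 treats variational inequalities and states the lower bound, which is proved through two examples in Section 5.

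## 2. Background

We write $P_C$ for the metric projection onto $C$, and $t_+=\max\{t,0\}$.

**Definition 1.** The bifunction $f$ is

(i) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for all $u,v\in C$;

(ii) of *Lipschitz type* with constants $c_1,c_2>0$ if
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2\quad\text{for all }u,v,w\in C.$$

**Definition 2.** A function $h:C\to\mathbb R$ is a *$(\Lambda,\Gamma)$-potential* of $f$ if (2) holds on $C\times C$ for some functions $\lambda$ and $\vartheta$.

**Remark 1.**

(i) Let $f(u,v)=\langle Pu+Qv+q,v-u\rangle$ with $P,Q$ symmetric and $P-Q\succeq0$, as in the Nash–Cournot test of [7]. For $h(u)=\frac12\langle(P+Q)u,u\rangle+\langle q,u\rangle$,
$$f(u,v)=h(v)-h(u)-\tfrac12\langle(P-Q)(v-u),v-u\rangle .$$
Hence $h$ is a $(1,1)$-potential.

(ii) If $h$ is convex and $1\le\lambda\le\Lambda$, then $h$ is a $(\Lambda,1)$-potential of $f(u,v)=\langle\lambda(u)\nabla h(u),v-u\rangle$.

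(iii) Let $F=F_1/F_2$, where $F_1\ge0$ is convex, $F_2>0$ is concave, and both are differentiable. Convexity of $F_1-F(u)F_2$ gives
$$\langle\nabla F(u),v-u\rangle\le\frac{F_2(v)}{F_2(u)}\big(F(v)-F(u)\big).$$
A multiple of $F$ is therefore a potential with $\Lambda=\Gamma=\sup_CF_2/\inf_CF_2$, when this ratio is finite.

The first two lemmas are standard (see [21]).

**Lemma 1.** *Let $F:C\to\mathbb R$ be convex and lower semicontinuous. Then $F+\frac12\|w-\cdot\|^2$ has a unique minimizer $x$ on $C$, and $F(y)-F(x)\ge\langle w-x,y-x\rangle$ for all $y\in C$.*

**Lemma 2.** *Let $\varphi_0:\mathbb R^B\to\mathbb R$ be convex and $\sigma$-Lipschitz. Let $\varphi(y)=\min_x\{\varphi_0(x)+\frac12\|x-y\|^2\}$, with minimizer $x(y)$. Then $\varphi$ is convex and $\varphi_0-\sigma^2/2\le\varphi\le\varphi_0$. Its gradient $\nabla\varphi(y)=y-x(y)$ is $1$-Lipschitz and has norm at most $\sigma$.*

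The next lemma is the random rotation argument used in [22].

**Lemma 3.** *Fix $N\in\mathbb N$ and $R_C,\delta>0$. Suppose that each orthonormal system $e=(e_1,\dots,e_N)$ in $\mathbb R^d$ defines an oracle with the following property, for $1\le k\le N$:*

**(H)** *If $|\langle u,e_j\rangle|\le\delta$ for all $j\ge k$, the answer at $u$ is given by a fixed measurable function of $u,e_1,\dots,e_k$.*

*Let $d\ge N+4N^2R_C^2/\delta^2$. Consider a randomized method that makes fewer than $N$ queries, and whose queries and output $\hat u$ have norm at most $R_C$. Then, for some $e$, we have $|\langle\hat u,e_N\rangle|\le\delta$ with probability at least $3/4$.*

**Proof.** We may assume that the queries are $x_1,\dots,x_{N-1}$, and we put $x_N=\hat u$. Draw $e$ uniformly at random. Answer the $k$th query with the $k$th function in (H), extended by zero where it is undefined.

In this modified run, $x_k$ depends only on the random seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. So $\langle x_k,e_j\rangle^2$ has mean at most $R_C^2/(d-N)$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $|\langle x_k,e_j\rangle|\le\delta$ for all $j\ge k$. On this event, (H) and induction show that the modified run is the true run. Averaging over $e$ completes the proof. □

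## 3. Convergence Analysis for the Algorithm

**Assumption 1.**

- $f_1$. Problem (1) has a solution $u^*$, and $f$ is strongly pseudomonotone with modulus $\gamma$.
- $f_2$. $f$ is of Lipschitz type with constants $c_1,c_2$.
- $f_3$. $f(u,\cdot)$ is convex and lower semicontinuous for every $u\in C$.

Fix a first trial stepsize $\xi_0>0$ and put
$$L=\max\{2c_1,\,2c_2,\,2\gamma,\,1/(4\xi_0)\},\qquad\kappa=L/\gamma\ge2.$$
An *extragradient step at $w\in C$* uses the current stepsize $\xi$, initially $\xi_0$, to compute
$$v=\arg\min_{y\in C}\Big\{\xi f(w,y)+\tfrac12\|w-y\|^2\Big\},\qquad x=\arg\min_{y\in C}\Big\{\xi f(v,y)+\tfrac12\|w-y\|^2\Big\}.$$
It returns $(v,x)$ if
$$\xi f(v,x)\ge\tfrac14\|w-v\|^2-\tfrac12\|w-x\|^2.\tag{5}$$
Otherwise it halves $\xi$ and tries again. The stepsize is never increased.

---

**Algorithm 1** (Extragradient method with clipped inertia).

**Initialization:** Choose $z_0\in C$, $\tau\in(0,1]$ and $\rho>0$. Make an extragradient step at $z_0$, with result $(v,x)$. Set $u_0=v$ and $T_0=\|z_0-v\|^2$. If $T_0=0$, stop and return $z_0$.

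**Step 1:** Make an extragradient step at $w_n=u_n+\tau(z_n-u_n)$, with result $(v_n,x_n)$. Set
$$g_n=w_n-x_n,\qquad a_n=(1-\tau)\Big(\langle g_n,u_n-w_n\rangle+\tfrac12\|g_n\|^2\Big),\qquad\theta_n=\frac{T_n}{\max\{T_n,\|g_n\|^2,a_n\}}.$$

**Step 2:** Set $u_{n+1}=v_n$ if $a_n>0$, and $u_{n+1}=u_n$ otherwise. Set
$$z_{n+1}=P_C\left(\frac{z_n-\frac{\theta_n}{2\tau}g_n+\rho\theta_nv_n}{1+\rho\theta_n}\right),\qquad T_{n+1}=\begin{cases}(1+\rho)\,T_n,&\theta_n<1,\\(1+\rho)^{-2}\,T_n,&\theta_n=1.\end{cases}$$
Increase $n$ by one and return to Step 1.

---

**Remark 2.** The inertial term $\tau(z_n-u_n)$ is of Nesterov's type, written in the coupled form of [11,23]. The usual analysis of such a scheme weights each step by the multiplier, which is unknown here. The clipping factor $\theta_n$ replaces this knowledge: it limits the harm done by a bad step, and every bad step decreases $h-h(u^*)$ by a fixed factor. The geometric update of $T_n$ resembles the adaptive clipping used in [24] for a different purpose.

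We first record what one extragradient step provides. The computation follows [4,7].

**Lemma 4.** *Under Assumption 1, the stepsize always satisfies $\xi\ge1/(4L)$, so it is halved at most $\log_2(4L\xi_0)$ times in total. Let a step at $w$ return $(v,x)$, and put*
$$g=w-x,\qquad\pi(y)=\langle g,y-w\rangle+\tfrac12\|g\|^2,\qquad\mu=-\pi(u^*).$$
*Then*
$$\pi(y)+\tfrac14\|w-v\|^2\le\xi f(v,y)\quad\text{for all }y\in C,\tag{6}$$
$$\frac1{4\kappa}\|v-u^*\|^2+\frac14\|w-v\|^2\le\mu\le\frac12\|w-u^*\|^2,\tag{7}$$
$$\tfrac12\|w-v\|^2\le\|w-u^*\|^2\le100\kappa^2\|w-v\|^2.\tag{8}$$

**Proof.** By $f_2$ and Lemma 1 for $v$,
$$\begin{aligned}\xi f(v,x)&\ge\langle w-v,x-v\rangle-\xi c_1\|w-v\|^2-\xi c_2\|v-x\|^2\\&=(\tfrac12-\xi c_1)\|w-v\|^2+(\tfrac12-\xi c_2)\|v-x\|^2-\tfrac12\|w-x\|^2.\end{aligned}$$
Thus (5) holds whenever $\xi\le1/(2L)$, which proves the first claim. Lemma 1 for $x$, together with (5), gives (6).

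Note that $\pi(y)=\frac12\|y-x\|^2-\frac12\|y-w\|^2$. This gives the upper bound in (7). The lower bound follows from (6) and $f(v,u^*)\le-\gamma\|v-u^*\|^2$. The first inequality in (8) follows from (7).

Write $r=\|w-v\|$. Taking $y=v$ in (6) gives $\|v-x\|\le r$, so $\|g\|\le2r$. Hence
$$\mu=\langle g,v-u^*\rangle-\pi(v)\le2r\|v-u^*\|+r^2/2.$$
By (7), $\|v-u^*\|^2\le8\kappa r\|v-u^*\|+\kappa r^2$. Therefore $\|v-u^*\|\le9\kappa r$ and $\|w-u^*\|\le10\kappa r$. □

By (8), $T_0=0$ implies $z_0=u^*$, so we assume $T_0>0$ from now on. Also, (7) gives
$$\|x-u^*\|^2=\|w-u^*\|^2-2\mu\le\Big(1-\frac1{4\kappa}\Big)\|w-u^*\|^2,$$
which is the usual rate without inertia.

Let $\pi_n$ and $\mu_n$ refer to the step at $w_n$, and define
$$S_n=\tfrac12\|g_n\|^2+\tau\mu_n,\qquad Z_n=2\tau^2\|z_n-u^*\|^2,\qquad\Phi_n=Z_n+\frac{T_n}{4\rho}.$$
Call iteration $n$ *exceptional* if $a_n>\max\{S_n/4,\,T_n/16\}$. This notion is used only in the analysis.

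**Lemma 5.** *Let Assumption 1 hold, and let $\rho\le\min\{1,1/(8\kappa\tau)\}$.*

(i) *If $n$ is not exceptional and $\theta_n=1$, then $\Phi_{n+1}\le(1+\rho)^{-1}\Phi_n$.*

(ii) *If $n$ is not exceptional and $\theta_n<1$, then $\Phi_{n+1}\le\Phi_n$.*

(iii) *If $n$ is exceptional, then $\Phi_{n+1}\le(1+\rho)^9\Phi_n$.*

**Proof.** We drop the index $n$. Since $\pi$ is affine and $a=(1-\tau)\pi(u)$, we have $a+\tau\pi(z)=\pi(w)=\frac12\|g\|^2$. Thus
$$\tau\langle g,z-u^*\rangle=\tau\pi(z)+\tau\mu=S-a.$$
By nonexpansiveness of $P_C$ and convexity of the squared norm,
$$(1+\rho\theta)Z_{n+1}\le Z-2\theta(S-a)+\tfrac12\theta^2\|g\|^2+2\tau^2\rho\theta\|v-u^*\|^2.$$
By (7) and $8\kappa\tau\rho\le1$, the last term is at most $\theta\tau\mu$. Hence
$$(1+\rho\theta)Z_{n+1}\le Z-\theta(S-2a).\tag{9}$$

In case (i), $S-2a\ge-T/8$, so $(1+\rho)Z_{n+1}\le Z+T/8$. Moreover,
$$(1+\rho)\frac{T_{n+1}}{4\rho}=\frac T{4\rho}-\frac T{4(1+\rho)}\le\frac T{4\rho}-\frac T8.$$
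Adding the two inequalities proves (i).

In case (ii), we have $a\le S/4$. Indeed, if $a\le T/16$, then $\theta<1$ forces $\|g\|^2>T$, so $S>T/2$ and again $a\le S/4$. Consequently $\max\{\|g\|^2,a\}\le2S$ and $\theta\ge T/(2S)$. Now (9) gives $Z_{n+1}\le Z-T/4$, while $T/(4\rho)$ increases by exactly $T/4$.

In case (iii), $\theta a\le T$. So (9) gives $\Phi_{n+1}\le\Phi+2T+T/4\le(1+9\rho)\Phi$. □

The potential is needed only to show that exceptional iterations are rare.

**Lemma 6.** *Let Assumption 1 hold, let $h$ be a $(\Lambda,\Gamma)$-potential of $f$, and put $\Delta=h-h(u^*)$. Then:*

(i) *$\Delta(y)\ge\gamma\|y-u^*\|^2/(4\Lambda\Gamma)$ for all $y\in C$;*

(ii) *$\Delta(u_0)\le2L\|z_0-u^*\|^2$, and $\Delta(u_n)$ is nonincreasing;*

(iii) *if $n$ is exceptional, then*
$$\Delta(u_n)\ge\Big(1+\frac\tau{4\Gamma}\Big)\Delta(u_{n+1})\qquad\text{and}\qquad\Delta(u_n)\ge\frac{\gamma T_n}{512\Lambda\Gamma}.$$

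**Proof.** Since $f(u^*,\cdot)\ge0$, (2) gives $\Delta\ge0$. Let $y\ne u^*$, and let $y'$ be the midpoint of $y$ and $u^*$. By $f_3$ and $f_1$,
$$f(y',y)\ge-f(y',u^*)\ge\gamma\|y-u^*\|^2/4>0.$$
By (2), $f(y',y)\le\Lambda\Gamma(h(y)-h(y'))\le\Lambda\Gamma\Delta(y)$. This proves (i).

For every extragradient step, (2) and (6) give
$$\xi\lambda(v)\Delta(v)\le-\xi f(v,u^*)\le\mu.\tag{10}$$
For the initial step, (10) and (7) yield the bound on $\Delta(u_0)$. If $a_n>0$, then $0<a_n\le\pi_n(u_n)\le\xi f(v_n,u_n)$, and (2) gives
$$a_n\le\xi\lambda(v_n)\,\Gamma\,\big(\Delta(u_n)-\Delta(v_n)\big).\tag{11}$$
This proves (ii).

Let $n$ be exceptional. Then $a_n>\tau\mu_n/4$. Combining this with (10) and (11), and cancelling the unknown factor $\xi\lambda(v_n)$, gives the first inequality in (iii). Finally,
$$a_n\le\pi_n(u_n)=\langle g_n,u_n-u^*\rangle-\mu_n\le\|g_n\|\,\|u_n-u^*\|,\qquad\|g_n\|^2\le2S_n<8a_n.$$
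Thus $\|u_n-u^*\|^2\ge a_n/8>T_n/128$, and (i) gives the second inequality. □

**Theorem 1.** *Let Assumption 1 hold, and let $f$ have a $(\Lambda,\Gamma)$-potential. If*
$$\rho\le\min\Big\{\frac\tau{600\,\Gamma},\ \frac1{8\kappa\tau}\Big\},$$
*then Algorithm 1 satisfies, for every $n\ge0$,*
$$\|z_n-u^*\|^2\le\kappa^2\rho^{-3}\,\Lambda^{75\Gamma\rho/\tau}\,(1+\rho)^{-n/4}\,\|z_0-u^*\|^2.\tag{12}$$
*For $\tau=1$, the statement holds with $\Lambda=\Gamma=1$, whether or not $f$ has a potential.*

**Proof.** Put $R=\|z_0-u^*\|$ and $q=1+\rho$. By (8),
$$R^2/(100\kappa^2)\le T_0\le2R^2,$$
and hence $\Phi_0\le R^2/\rho$.

Among the first $n$ iterations, let $n_1,n_2,n_3$ count the cases (i), (ii), (iii) of Lemma 5. That lemma and the update of $T_n$ give
$$T_0\,q^{\,n_2-2n_1-2n_3}\le T_n\le4\rho\Phi_n\le4R^2q^{\,9n_3-n_1}.$$
Substituting $n_2=n-n_1-n_3$, we obtain $q^{\,n-2n_1-12n_3}\le400\kappa^2$. Therefore
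$$\Phi_n\le\frac{R^2}\rho\,q^{\,9n_3-n_1}\le\frac{20\kappa R^2}\rho\,q^{\,15n_3-n/2}.\tag{13}$$

Suppose that $n_3\ge1$, and let $k<n$ be the last exceptional iteration. Since $T_k\ge T_0q^{-2n}$, Lemma 6 gives
$$\frac{\gamma T_0q^{-2n}}{512\Lambda\Gamma}\le\Delta(u_k)\le\Big(1+\frac\tau{4\Gamma}\Big)^{-(n_3-1)}2LR^2.$$
It follows that
$$\Big(1+\frac\tau{4\Gamma}\Big)^{n_3}\le2^{17}\Lambda\Gamma\kappa^3q^{2n}.\tag{14}$$
This also holds if $n_3=0$. That is always the case for $\tau=1$, because then every $a_k$ vanishes.

Put $\beta=75\Gamma\rho/\tau\le1/8$. Since $\ln(1+t/4)\ge t/5$ on $[0,1]$, we have $q^{15}\le(1+\tau/(4\Gamma))^\beta$. So (14) yields
$$q^{15n_3}\le(2^{17}\Gamma\kappa^3)^{1/8}\Lambda^\beta q^{n/4}.$$
Inserting this into (13), we get
$$\|z_n-u^*\|^2\le\frac{\Phi_n}{2\tau^2}\le\frac{44\,\kappa^2\Gamma}{\tau^2\rho}\,\Lambda^\beta q^{-n/4}R^2.$$
Since $\tau\ge600\Gamma\rho$, this implies (12). □

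In the next two corollaries, $m$ is given by (3), with $m=\infty$ if no potential is assumed. We put $\tau_*=\min\{1,\sqrt{m/\kappa}\}$.

**Corollary 1.** *Let Assumption 1 hold and let $0<\varepsilon\le1/\kappa$. Suppose that $\tau_*\le\tau\le1$, $\rho\le1/(600\kappa\tau)$ and $n\ge45\rho^{-1}\ln(1/(\rho\varepsilon))$. Then*
$$\|z_n-u^*\|\le(\rho\varepsilon)^3\|z_0-u^*\|.$$
*In particular, the choice $\tau=\tau_*$, $\rho=1/(600\kappa\tau_*)$ gives the upper bound in (4) on the number of extragradient steps.*

**Proof.** If $\tau<1$, then $\kappa\tau^2\ge m\ge\Gamma$, so $\Gamma\rho/\tau\le\Gamma/(600m)\le1/600$. Thus Theorem 1 applies, and $\Lambda^{75\Gamma\rho/\tau}\le1/\varepsilon$ by (3). If $\tau=1$, use the last sentence of Theorem 1. In both cases, $\kappa^2\le\varepsilon^{-2}$ and $(1+\rho)^{-n/4}\le e^{-\rho n/5}\le(\rho\varepsilon)^9$, so (12) gives the estimate. For the stated choice, $1/\rho\le600/\varepsilon$, so $n=O(\kappa\tau_*\ln(1/\varepsilon))$ suffices. □

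As in [6,7], the constants need not be known.

**Corollary 2.** *Let Assumption 1 hold and let $0<\varepsilon\le1/\kappa$. For $k=1,2,\dots$ and $j=0,\dots,k$, proceed as follows, carrying the stepsize over between runs.*

1. *Run Algorithm 1 from $z_0$, with $\tau=2^{-j}$ and $\rho=2^{-k}/600$, for $n=\lceil45\rho^{-1}\ln(1/(\rho\varepsilon))\rceil$ iterations.*
2. *Make an extragradient step at $z_n$, with result $(v,x)$. If $\|z_n-v\|^2\le\varepsilon^4T_0/200$, stop and return $z_n$.*

*The returned point is within distance $\varepsilon\|z_0-u^*\|$ of $u^*$. The procedure uses*
$$O\big(\sqrt{\kappa\min\{m,\kappa\}}\,\ln(1/\varepsilon)\,\ln\kappa\big)$$
*extragradient steps and at most $\log_2(4L\xi_0)$ halvings.*

**Proof.** Put $R=\|z_0-u^*\|$. If the test is passed, (8) gives $\|z_n-u^*\|^2\le\kappa^2\varepsilon^4R^2\le\varepsilon^2R^2$.

Choose $j\ge0$ with $\tau_*\le\tau=2^{-j}<2\tau_*$, and $k$ with $\kappa\tau\le2^k<2\kappa\tau$. Since $\tau\ge\kappa^{-1/2}$, we have $k\ge\max\{j,1\}$. For this run, Corollary 1 and (8) give
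$$\|z_n-v\|^2\le2(\rho\varepsilon)^6R^2\le200\rho^6\varepsilon^4T_0,$$
so the test is passed. The runs up to this one take $O(k2^k\ln(1/\varepsilon))$ steps, and $k=O(\ln\kappa)$. □

## 4. Application to Variational Inequality Problems

For an operator $G:C\to\mathbb E$, put $f(u,v)=\langle G(u),v-u\rangle$. Problem (1) then becomes the variational inequality for $G$ on $C$.

**Assumption 2.**

- $G_1$. The variational inequality has a solution $u^*$, and $f$ is strongly pseudomonotone with modulus $\gamma$.
- $G_2$. $G$ is $L$-Lipschitz, where $L\ge2\gamma$ and $\kappa=L/\gamma$.
- $G_3$. $f$ has a $(\Lambda,\Gamma)$-potential $h$, with multiplier $\lambda$.

Then Assumption 1 holds with $c_1=c_2=L/2$. For $\xi_0=1/(2L)$, test (5) never fails, and an extragradient step reads
$$v=P_C(w-\xi_0G(w)),\qquad x=P_C(w-\xi_0G(v)).$$

**Corollary 3.** *Under Assumption 2, and for $0<\varepsilon\le1/\kappa$, Algorithm 1 with $\xi_0=1/(2L)$ and the parameters of Corollary 1 reaches $\|z_n-u^*\|\le\varepsilon\|z_0-u^*\|$ after*
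$$O\Big(\min\Big\{\sqrt{\kappa\Gamma\ln(1/\varepsilon)\ln(\Lambda/\varepsilon)},\ \kappa\ln(1/\varepsilon)\Big\}\Big)$$
*evaluations of $G$ and projections.*

For the lower bound we allow a stronger oracle: a query at $u\in C$ returns $G(u)$, $h(u)$ and $\lambda(u)$. Since $G(u)$ determines $f(u,\cdot)$, one query suffices for any proximal subproblem for $f(u,\cdot)$. The method may know all constants, may use randomness, and may perform unlimited computation.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge36$, $0<\varepsilon\le1/\kappa$, $\Lambda,\Gamma\ge1$ and $R_C\ge\sqrt\kappa$. Let $d$ be sufficiently large, and let $C\subset\mathbb R^d$ be the ball of radius $R_C$ about $z_0=0$. For every randomized method that makes fewer than*
$$c\,\sqrt{\kappa\,\min\{m,\ \kappa/\ln^4\kappa\}}\;\ln(1/\varepsilon)$$
*queries, there is a problem satisfying Assumption 2 on which its output $\hat u$ obeys $\|\hat u-u^*\|>\varepsilon\|z_0-u^*\|$ with probability at least $3/4$. For $\Gamma=1$, the operator can be taken of the form $G=\lambda\nabla h$ with $h$ convex and continuously differentiable.*

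## 5. Worst-Case Examples

Both examples are defined on all of $\mathbb R^d$ from an orthonormal system $e_1,\dots,e_N$. The operator vanishes at a point $u^*$ with $\|u^*\|\le\sqrt\kappa$, which is therefore the solution on $C$. Throughout, $\ell=\ln(1/\varepsilon)$.

### 5.1. Example 1

This is Nesterov's chain [10], flattened near zero as in [22]. It covers bounded $m$. Put
$$q=1-3\kappa^{-1/2},\qquad\gamma=\frac{(1-q)^2}q,\qquad N=\lfloor\ell\sqrt\kappa/12\rfloor,\qquad\zeta(t)=\tfrac12(|t|-2\delta)_+^2.$$
With $t_0=1$ and $t_j=\langle u,e_j\rangle$, define
$$h(u)=\frac\gamma2\|u\|^2+\sum_{j=1}^N\zeta(t_{j-1}-t_j)+(1-q)\zeta(t_N),\qquad G=\nabla h,\qquad\lambda=1.$$

The operator $G$ is $\gamma$-strongly monotone and $(4+\gamma)$-Lipschitz, with $(4+\gamma)/\gamma\le\kappa$. The function $h$ is a $(1,1)$-potential. Property (H) holds, because at the points considered there, all terms involving $e_{k+1},\dots,e_N$ vanish together with their gradients.

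For $\delta=0$, direct substitution shows that the minimizer is $\sum_jq^je_j$, whose squared norm is less than $\sqrt\kappa/3$. The minimizer lies in the span of the $e_j$ and, by strong convexity, depends continuously on $\delta$. So we can fix $\delta>0$, independent of $d$, such that
$$\|u^*\|\le\kappa^{1/4},\qquad\langle u^*,e_N\rangle>q^N/2+\delta.$$
Since $q\ge e^{-6/\sqrt\kappa}$, we have $q^N\ge\sqrt\varepsilon$. Hence
$$|\langle u,e_N\rangle|\le\delta\quad\Longrightarrow\quad\|u-u^*\|>\sqrt\varepsilon/2\ge\varepsilon\|u^*\|.\tag{15}$$

### 5.2. Example 2

We place $M$ hard convex problems in orthogonal blocks of length $B$. An implicitly defined level $s(u)$ keeps each block hidden until the preceding one has been explored. The main difficulty is to keep the operator Lipschitz with an absolute constant.

Fix integers $p\ge11$, $B\ge p^2$ and $M\ge1$, and a number $\alpha\in[2^{11-p},1]$. Put
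$$\nu=2^{-p},\quad\sigma=B^{-1/2},\quad\gamma=2^{-19}\nu B^{-2},\quad r_i=2^{-\nu i/2},\quad N=MB,\quad\delta=\sigma r_M/2.$$
Sums over $i$ run over $1\le i\le M$.

**Gates.** For $s>0$, define
$$D(s)=\int_0^s\max\{1,\alpha t^{\alpha-1}\}(1-t)_+\,dt,\qquad\eta_i(s)=2^8D(2^is),\qquad\bar\eta=2^8D(1).$$
The function $D$ is $C^1$ and nondecreasing. It satisfies $D(s)\le2s^\alpha$ for $s\le1$, and $D(1)-D(1/2)\ge1/8$. Thus $\bar\eta\le2^9$ and
$$\eta_i(s)=\bar\eta\ \text{ if }s\ge2^{-i},\qquad\eta_i(s)\le\bar\eta-32\ \text{ if }s\le2^{-i-1}.\tag{16}$$
Summing geometric series, and using $1-2^{-t}\ge t/2$ on $[0,1]$, we obtain
$$\sum_{2^is>1}r_i^2\le\frac{2s^\nu}\nu,\qquad\sum_{2^is\le1}r_i^2(2^is)^t\le\frac{4s^\nu}t\quad(2\nu\le t\le1).$$
For $2^is\le1$ we have $\eta_i(s)\le2^9(2^is)^\alpha$ and $s\eta_i'(s)\le2^8\big(2^is+\alpha(2^is)^\alpha\big)$. Since $\alpha\ge2^{11}\nu$, it follows that
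$$\nu\sum_ir_i^2\min\{1,\eta_i(s)\}\le3s^\nu,\qquad\sum_ir_i^2\eta_i'(s)\le2^{11}s^{\nu-1}.\tag{17}$$

**Blocks.** Following the smoothing idea of [25], let $\varphi$ be the envelope from Lemma 2 of
$$\varphi_0(y)=\bar\eta+\sigma\max_{1\le j\le B}(-y_j-4\sigma j),\qquad y\in\mathbb R^B.$$
It has the following properties.

- (B1) If $|y_B|\le\sigma/2$, then $\varphi(y)\ge\bar\eta-5$.
- (B2) If $|y_l|\le\sigma/2$ for all $l$, then $\varphi(y)<\bar\eta$.
- (B3) If $|y_l|\le\sigma/2$ for all $l\ge j$, then $\varphi(y)$ and $\nabla\varphi(y)$ do not change when the maximum in $\varphi_0$ is restricted to the first $j$ indices.
- (B4) The point $y^0=\sigma^{-1}(\bar\eta+1)(1,\dots,1)$ satisfies $\varphi(y^0)\le-1$ and $\gamma\|y^0\|^2\le\nu$.

Properties (B1), (B2) and (B4) follow from $\varphi_0-\sigma^2/2\le\varphi\le\varphi_0$. For (B3), the coordinates of $x(y)$ with index $l\ge j$ are at most $3\sigma/2$ in absolute value. So, near $x(y)$, the $j$th term of the maximum is strictly larger than every later term. By convexity, $x(y)$ is also the minimizer for the restricted maximum.

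Next, let
$$\psi(t)=\int_0^{t_+}\frac{x^p}{1+x^p}\,dx.$$
This is a convex $C^2$ function that vanishes for $t\le0$, and
$$0\le\psi'\le1,\qquad\psi(t)\ge\frac{t-1}2,\qquad\psi''\le p,\qquad\psi''\le2p(\psi'+\nu).\tag{18}$$
For the last inequality, use $\psi''(t)\le p\psi'(t)/t$ when $t\ge1/2$, and $\psi''(t)\le p2^{1-p}$ otherwise.

Put $\chi(t)=\min_y\{\psi(\varphi(y)-t)+\gamma\|y\|^2\}$. This function is convex, nonincreasing and nonnegative, and $\chi(-1)\le\nu$ by (B4). Hence, for $t\ge0$,
$$\chi(t)\le\nu,\qquad\chi(0)-\chi(t)\le\nu\min\{1,t\}.\tag{19}$$

**The operator.** Let $u^{(i)}=r_i^{-1}\big(\langle u,e_{(i-1)B+j}\rangle\big)_{j=1}^B$, and define
$$P(u,s)=\gamma\|u\|^2+\sum_ir_i^2\,\psi\big(\varphi(u^{(i)})-\eta_i(s)\big).$$
The blocks are orthogonal, so $\min P(\cdot,s)=\sum_ir_i^2\chi(\eta_i(s))$. The gradient of $P(\cdot,s)$ is Lipschitz with constant $2\gamma+1+p\sigma^2\le2$.

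Put $s_0=2^{-M-1}$ and $b(s)=b_0+s^\nu+s^\alpha$, where $b_0$ is chosen so that $b(s_0)=\min P(\cdot,s_0)$. The constant $b_0$ does not depend on the $e_j$. The function $s\mapsto P(u,s)-b(s)$ has negative derivative, is nonnegative at $s_0$, and tends to $-\infty$. So it has a unique zero $s(u)\ge s_0$. Define
$$G(u)=\nabla_uP(u,s)\big|_{s=s(u)}.$$

Write $\psi_i'$ and $\psi_i''$ for the derivatives of $\psi$ at $\varphi(u^{(i)})-\eta_i(s(u))$, and put
$$\omega_u(t)=b'(t)+\sum_ir_i^2\psi_i'\,\eta_i'(t)>0.$$
By the implicit function theorem, $s(\cdot)$ is $C^1$ and $\nabla s(u)=G(u)/\omega_u(s(u))$.

Let $u^*$ minimize $P(\cdot,s_0)$. Then $s(u^*)=s_0$, $G(u^*)=0$, and
$$\gamma\|u^*\|^2\le\nu\sum_ir_i^2\le2.\tag{20}$$
If $s=s(u)\le1$, then (17) and (19) give
$$P(u,s)-\min P(\cdot,s)=b(s)-b(s_0)+\sum_ir_i^2\big[\chi(\eta_i(s_0))-\chi(\eta_i(s))\big]\le5s^\nu.\tag{21}$$

**Lemma 7.** *The bifunction $\langle G(u),v-u\rangle$ is strongly pseudomonotone with modulus $\gamma$. Moreover:*

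(i) *$h(u)=b(s(u))$ is a $(1,2^{12+p})$-potential;*

(ii) *$h(u)=s(u)^\alpha$ is a $(2^{10+\alpha M}/\alpha,\ 1/\alpha)$-potential. For $\alpha=1$, this $h$ is convex and $G=\lambda\nabla h$.*

**Proof.** Apply the gradient inequalities of $\psi$ and $\varphi$ to each block in the identity $P(v,s(v))-P(u,s(u))=b(s(v))-b(s(u))$. This gives
$$b(s(v))-b(s(u))\ge\langle G(u),v-u\rangle+\gamma\|v-u\|^2-\sum_ir_i^2\psi_i'\big[\eta_i(s(v))-\eta_i(s(u))\big],$$
that is,
$$\langle G(u),v-u\rangle+\gamma\|v-u\|^2\le\int_{s(u)}^{s(v)}\omega_u(t)\,dt.\tag{22}$$
If $\langle G(u),v-u\rangle\ge0$, then $s(v)\ge s(u)$. Exchanging $u$ and $v$ in (22) then yields $\langle G(v),u-v\rangle\le-\gamma\|u-v\|^2$.

By (17), $b'\le\omega_u\le(1+2^{11}/\nu)\,b'$. Together with (22), this proves (i) with $\lambda=1$.

For (ii), define the nonincreasing function
$$\tilde\omega_u(t)=1+\frac\nu\alpha t^{\nu-\alpha}+2^8\sum_ir_i^2\psi_i'\,2^{\alpha i}(1-2^it)_+ .$$
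We have
$$\frac{\eta_i'(t)}{\alpha t^{\alpha-1}}=2^8\,2^{\alpha i}\max\Big\{\frac{(2^it)^{1-\alpha}}\alpha,\ 1\Big\}(1-2^it)_+,$$
and therefore
$$\tilde\omega_u(t)\le\frac{\omega_u(t)}{\alpha t^{\alpha-1}}\le\frac{\tilde\omega_u(t)}\alpha.$$
Put $\lambda(u)=\tilde\omega_u(s(u))$. The integral in (22) is at most $\alpha^{-1}\lambda(u)(h(v)-h(u))$ if $s(v)\ge s(u)$, and at most $\lambda(u)(h(v)-h(u))$ otherwise. Also,
$$1\le\lambda(u)\le1+2^{\alpha(M+1)}+2^{9+\alpha M}/\alpha\le2^{10+\alpha M}/\alpha.$$
For $\alpha=1$ we have $\tilde\omega_u=\omega_u$, so $G=\lambda\nabla h$. Inequality (2) is then the gradient inequality for $h$, so $h$ is convex. □

**Lemma 8.** *The operator $G$ is $2^{15}$-Lipschitz.*

**Proof.** Fix $u$ and put $s=s(u)$. Since $\nabla_uP(\cdot,t)$ is $2$-Lipschitz for every $t$,
$$\limsup_{u'\to u}\frac{\|G(u')-G(u)\|}{\|u'-u\|}\le2+\frac{\|\partial_s\nabla_uP(u,s)\|\,\|G(u)\|}{\omega_u(s)},$$
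where
$$\|\partial_s\nabla_uP(u,s)\|\le\sigma\sum_ir_i\psi_i''\,\eta_i'(s).$$
Only indices with $2^is<1$ contribute to this sum. For any such index, the $2$-Lipschitz gradient of $P(\cdot,s)$ and (21) give
$$\|G(u)\|^2\le4\big(P(u,s)-\min P(\cdot,s)\big)\le20s^\nu\le25r_i^2.$$
Using (18), then $p\sigma\le1$, (17) and $b'(s)\ge\nu s^{\nu-1}$, we obtain
$$\|\partial_s\nabla_uP(u,s)\|\,\|G(u)\|\le10p\sigma\sum_ir_i^2(\psi_i'+\nu)\eta_i'(s)\le10\cdot2^{11}\omega_u(s).$$
So the upper limit is at most $2^{15}$ at every point, and the claim follows along segments. □

**Lemma 9.** *For either potential in Lemma 7, the oracle $(G,h,\lambda)$ has property (H). If $|\langle u,e_N\rangle|\le\delta$, then $\|u-u^*\|>r_M$.*

**Proof.** Let $k=(i-1)B+j$ with $1\le j\le B$, and suppose that $|\langle u,e_l\rangle|\le\delta$ for all $l\ge k$. The corresponding coordinates of $u^{(i)},\dots,u^{(M)}$ are then at most $\sigma/2$ in absolute value.

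We claim that $s=s(u)>2^{-i-1}$. Otherwise, (B1) and (16) give $\varphi(u^{(i)})-\eta_i(s)\ge27$. The $i$th block alone then yields
$$P(u,s)-\min P(\cdot,s)\ge r_i^2\big(\psi(27)-\nu\big)>12r_i^2\ge12s^\nu,$$
which contradicts (21).

Hence $\eta_{i'}(s)=\bar\eta$ for all $i'>i$. By (B2), these blocks contribute nothing to $P(u,s)$, $G(u)$ or $\lambda(u)$. By (B3), block $i$ may be restricted to its first $j$ coordinates.

Let $P^k$ be the function obtained by deleting the later blocks and restricting block $i$ in this way. It involves only $e_1,\dots,e_k$. Since $P^k(u,\cdot)-b$ is strictly decreasing, $s(u)$ is its unique zero. Thus $s(u)$, $G(u)$, $h(u)$ and $\lambda(u)$ are fixed functions of $u,e_1,\dots,e_k$. This proves (H).

Finally, $\psi\big(\varphi(u^{*(M)})-\eta_M(s_0)\big)\le\nu$ by (19). So (18) and (16) give $\varphi(u^{*(M)})\le\bar\eta-30$. If $|\langle u,e_N\rangle|\le\delta$, then $\varphi(u^{(M)})\ge\bar\eta-5$ by (B1). Since $\varphi$ is $\sigma$-Lipschitz, $\|u-u^*\|\ge25r_M/\sigma>r_M$. □

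### 5.3. Proof of Theorem 2

Projecting the output onto $C$ does not increase its error, so we may assume $\hat u\in C$. A Lipschitz constant may always be enlarged, so it suffices to construct problems with condition number at most $\kappa$. Put $\bar m=\min\{m,\kappa/\ln^4\kappa\}$.

If $\bar m\le2^{52}$, the theorem follows from Example 1, (15) and Lemma 3, because $N\ge\ell\sqrt\kappa/24$ there.

Otherwise, use Example 2 with
$$2^{-41}\bar m<2^p\le2^{-40}\bar m,\qquad B=\Big\lfloor\sqrt{2^{-34-p}\kappa}\Big\rfloor,\qquad M=\lfloor2^p\ell\rfloor.$$
Then $11\le p\le\log_2\kappa$ and $B\ge\lfloor8\ln^2\kappa\rfloor\ge p^2$. By Lemmas 7 and 8, the condition number is at most $2^{34+p}B^2\le\kappa$. By (20), $\|u^*\|\le\sqrt\kappa$.

We now choose the potential. If $\Gamma\ge2^{12+p}$, take $\alpha=1$ and use Lemma 7(i).

If $\Gamma<2^{12+p}$, take $\alpha=\max\{1/\Gamma,2^{11-p}\}$ and use Lemma 7(ii). Clearly $1/\alpha\le\Gamma$. In this case $\Gamma<2^{-28}m$, so $\ell<2^{-28}\ln(\Lambda/\varepsilon)$ by (3). Hence
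$$\alpha M\le\max\{2^p\ell/\Gamma,\ 2^{11}\ell\}\le2^{-17}\ln(\Lambda/\varepsilon),\qquad\ln(2^{10}/\alpha)\le\ln\kappa\le\ell.$$
These bounds give $\ln(2^{10+\alpha M}/\alpha)\le\ln(\Lambda/\varepsilon)-\ell=\ln\Lambda$.

Thus Assumption 2 holds in both cases. For $\Gamma=1$ we are in the second case with $\alpha=1$, so $G=\lambda\nabla h$ with $h$ convex.

Since $r_M^2\ge2^{-\ell}\ge\varepsilon$, we have $r_M\ge\varepsilon\sqrt\kappa\ge\varepsilon\|u^*\|$. By Lemmas 3 and 9, every method that makes fewer than
$$N=MB\ge2^{-40}\,\ell\sqrt{\kappa\bar m}$$
queries fails on some problem of the family with probability at least $3/4$. □

**Remark 3.** For $\kappa\ge36$, $\varepsilon\le1/\kappa$ and large dimension, Corollary 3 and Theorem 2 have the following consequences.

1. If $m\le\kappa/\ln^4\kappa$, the complexity has the exact order $\sqrt{\kappa\Gamma\ln(1/\varepsilon)\ln(\Lambda/\varepsilon)}$.
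2. In this range, knowing the potential and the multiplier saves at most a constant factor. The lower bound reveals $h$ and $\lambda$, while Algorithm 1 uses neither.
3. If $m>\kappa/\ln^4\kappa$, every method needs $\Omega(\kappa\ln(1/\varepsilon)/\ln^2\kappa)$ queries. Inertia then saves at most a factor $O(\ln^2\kappa)$ over the plain extragradient bound.

## 6. Conclusions

For strongly pseudomonotone Lipschitz-type equilibrium problems with an ordinal potential, the possible gain from inertia at accuracy $\varepsilon\le1/\kappa$ is governed by the single quantity $m$ in (3). Algorithm 1 uses one extragradient step per iteration. For $\kappa\ge36$, it attains the optimal dimension-free order whenever $m\le\kappa/\ln^4\kappa$. For larger $m$, the two bounds differ by a factor $O(\ln^2\kappa)$, and closing this gap remains open. It is also open whether the factor $\ln\kappa$ in Corollary 2 is necessary.

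The upper bounds concern Algorithm 1, not the summable inertial rule of [7]. The absolute constants are large and have not been optimized, and no claim is made about numerical performance.
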